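\documentclass[12pt, fleqn]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\Isp}{\mathcal{I}_{\mathrm{sp}}}
\newcommand{\Ist}{\mathcal{I}_{*}}

\title{\textbf{Efficient estimation of parameters in many marginals: the dimension threshold and the loss of information beyond it}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ observations on $m$ variables whose marginals belong to a smooth parametric family and whose copula is unspecified, and we let $m$ grow with $N$. Over classes of copulas defined by an eigenvalue condition and an equicontinuity condition on the bivariate margins, we show that the semiparametric efficiency bound can be reached uniformly if and only if $m/N\to0$. In this range an additive sieve estimator reaches the bound, and its confidence intervals remain valid under every copula. We then let $m/N\to\gamma>0$ and assume that the other variables are conditionally independent given the variable of interest, each with an unknown pair copula density uniformly within $O(N^{-1/2})$ of one. Here we find the exact minimax information. It equals the semiparametric information minus $\gamma$ times the Bayes risk of a Gaussian denoising problem, and empirical Bayes estimators come arbitrarily close to it. If $m/N\to\infty$, there are classes on which the semiparametric bound is arbitrarily small, yet no estimator has a smaller maximal risk than the quasi-MLE that ignores dependence.
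\end{abstract}

\section{Introduction}\label{sec:intro}

Let $Y=(Y_1,\ldots,Y_m)$ be a random vector whose $j$-th coordinate has pdf $f(y;\beta_j)$ and cdf $F(y;\beta_j)$, with $\beta_j\in\R^p$ unknown. The copula, that is, the joint law of $U_j=F(Y_j;\beta_j)$, $j=1,\ldots,m$, is also unknown. From an i.i.d.~sample $\{Y_{1i},\ldots,Y_{mi}\}_{i=1}^N$ we wish to estimate a linear combination $\lambda'\bb$ of the elements of $\bb=(\beta_1',\ldots,\beta_m')'$.

The quasi maximum likelihood estimator (QMLE) treats the coordinates as independent. It is consistent, but it wastes the information in their dependence, even if the marginals share no parameters \citep{joe}. A parametric copula recovers this information at the risk of inconsistency \citep{ps}. \citet{mpp} avoid both problems with a sieve MLE based on the Bernstein-Kantorovich copula. For fixed $m$, and under smoothness and rate conditions, they show that it reaches the semiparametric efficiency bound. Their sieve has $J^m$ weights, where $J$ is its order. They point to the curse of dimensionality, confine their numerical work to $m\le3$, and leave higher dimensions open.

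In this paper we ask how much of this curse belongs to the estimation problem itself. How many marginals can be used at full efficiency, and how much information is lost when there are more?

The answer to the first question is $m=o(N)$. In this range we construct an estimator that is efficient uniformly over a nonparametric class of copulas. The class restricts only the bivariate margins, and it contains all Gaussian copulas whose correlation matrices have eigenvalues in a fixed compact subset of $(0,\infty)$. Outside this range no estimator is uniformly efficient over the class.

We answer the second question for $m/N\to\gamma\in(0,\infty)$, in the model where $Y_2,\ldots,Y_m$ are conditionally independent given $Y_1$ and the pair $(Y_1,Y_j)$ has copula density $1+\theta_j(u_1,u_j)/\sqrt N$. The functions $\theta_j$ are unknown and uniformly bounded, and their empirical distribution has a limit. The information about $\beta_1$ that can actually be used is
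\begin{equation}\label{eq:headline}
\Ist=\Isp-\gamma\,\mathrm{MMSE}.
\end{equation}
Here $\Isp$ is the semiparametric information, and MMSE is the minimum mean squared error matrix for recovering a certain projection of a randomly chosen $\theta_j$ from one observation of $\theta_j$ in Gaussian white noise. Thus two copulas with the same semiparametric bound can permit very different precision.

For fixed dimension, the additive form of efficient corrections goes back to \citet{brw}, who treat known marginals. \citet{peng} improve marginal estimators in bivariate models with parametric marginals. Our problem can also be viewed as GMM with at least $m$ moment conditions. The efficiency theory of \citet{din} keeps the number of parameters fixed and lets the number of moments grow more slowly than $\sqrt N$; \citet{portier} study the related case of many control variates with known means. Here the number of parameters grows with $m$, and both may be almost as large as $N$.

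It is known that a semiparametric bound need not be attainable \citep{rb}, and that many weak moments inflate the variance of particular estimators \citep{bekker,nw}. Formula (\ref{eq:headline}) gives the exact loss for the best of all estimators. Its use of a posterior mean follows \citet{robbins}. The closest analogue we know is due to \citet{dnx}, who express the Sharpe ratio available to an investor facing many weak signals through posterior means.

Section \ref{sec:sieve} defines the additive sieve estimator and establishes its efficiency for $m=o(N)$. Section \ref{sec:prop} derives (\ref{eq:headline}). Section \ref{sec:threshold} shows that the threshold is sharp and works out an example. Section \ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Additive Sieve Estimation}\label{sec:sieve}

The family $f$ and the dimension $p$ are fixed, while $m$, $\bb$, $\lambda$ and the copula may change with $N$. To allow for shared parameters, we let $\bb$ belong to a known linear subspace $\mathcal S\subset\R^{mp}$, which is the whole space if none are shared. Without loss of generality $\lambda$ is a unit vector in $\mathcal S$. A dot denotes a Jacobian, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the $L_2$ norm.

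\medskip
\noindent\textbf{Assumption A1} (marginals) Each $\beta_j$ lies in a compact set $B\subset\R^p$ with nonempty interior. For $\beta$ in an open neighborhood of $B$, the densities $f(\cdot;\beta)$ define distinct distributions, are positive on a common interval and vanish outside it. On this neighborhood the map $\beta\mapsto\sqrt{f(\cdot;\beta)}$ is continuously differentiable in $L_2$, the Fisher information $I(\beta)$ is nonsingular, and $F(y;\cdot)$ is infinitely differentiable for each $y$.
\medskip

The exponential, normal, gamma, beta and Student-$t$ families satisfy A1. Let $s_\beta(u)$ be the marginal score at $y=F^{-1}(u;\beta)$, and let $L_2^0$ be the square integrable functions on $(0,1)$ with zero mean.

A perturbation of the copula leaves the marginals unchanged, so its score is orthogonal to every additive function $\sum_ja_j(U_j)$. Projecting such scores out leads to the following form of the semiparametric bound for $\lambda'\bb$, which we take as its definition:
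\begin{equation}\label{eq:V}
V=\inf\Big\{\Var\sum_{j=1}^m a_j(U_j):\ a_j\in L_2^0,\ \Big(\int a_js_{\beta_j}\Big)_{j\le m}\in\lambda+\mathcal S^\perp\Big\}.
\end{equation}
Equivalently, $V$ is the infimum of the optimal GMM variances based on finitely many moment conditions implied by the marginals \citep[cf.][]{chamberlain}. It depends on the copula only through its bivariate margins, so there is no need to estimate an $m$-variate density.

\subsection{Additive Sieve}

Let $J$ be a power of two. Cut the support into $J$ cells at the quantiles of order $k/J$ of one fixed member of the family. Let $e(y)\in\{0,1\}^J$ be the vector of cell indicators and put $\pi(\beta)=E_\beta e(Y)$ and $e_\beta(u)=e(F^{-1}(u;\beta))-\pi(\beta)$. Let $\Pi_\beta$ be the projection of $L_2^0$ onto the step functions $v'e_\beta$, $v\in\R^J$.

\begin{lemma}\label{lem:sieve}
Under A1 the following hold, (b) and (c) for all large $J$.

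(a) The largest cell probability and $\|s_\beta-\Pi_\beta s_\beta\|$ tend to zero as $J\to\infty$, uniformly on $B$.

(b) There are smooth compactly supported maps $b:\R^J\to\R^p$ and $r:\R^J\to\R^J$ such that, at $\pi(\beta)$ with $\beta\in B$, we have $b=\beta$, $r=0$, $\dot b\dot\pi=\Id$ and $\dot r=\Id-\dot\pi\dot b$.

(c) There is a linear map $a\mapsto a^J$ from $L_2^0$ to the functions $v'e_\beta$ such that $\int a^Js_\beta=\int as_\beta$ and $\|a^J-a\|\le C\|a-\Pi_\beta a\|$, where $C$ does not depend on $J$ or $\beta\in B$.
\end{lemma}

Applied to the cell frequencies of one marginal, $b$ estimates its parameter and $r$ returns a vector of overidentifying residuals. Put $\Psi=(b',r')'$. Choose an increasing sequence $M_J$ that bounds the norms of the first two derivatives of $\Psi$ and the reciprocals of all cell probabilities on $B$.

Suppose that $m/N\to0$. Take the largest $J$ with $M_J\le\ln(N/m)$ and set $M=M_J$, $\zeta=\sqrt{m/N}$, $n=\lceil\zeta N\rceil$ and $N_1=N-3n$. The weights $z=(z_j)_{j\le m}$, with $z_j=(\mu_j',w_j')'\in\R^{p+J}$, range over the convex set
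\[
\mathcal Z=\{z:\ (\mu_j)_{j\le m}\in\lambda+\mathcal S^\perp,\ |z|\le M\}.
\]
The estimator has three steps.
\begin{enumerate}
\item Compute the cell frequencies $\tilde\pi_j$ of each marginal from the first $n$ observations.
\item For $t=1,\ldots,n$, let $x_t$ have blocks $\dot\Psi(\tilde\pi_j)\{e(Y_{j,n+2t})-e(Y_{j,n+2t-1})\}/\sqrt2$. Start at the point $z^1$ with $\mu=\lambda$, $w=0$. Let $z^{t+1}$ be the projection of $z^t-(mn)^{-1/2}x_tx_t'z^t$ onto $\mathcal Z$, and put $\bar z=n^{-1}\sum_{t\le n}z^t$.
\item Compute the cell frequencies $\hat\pi_j$ from the last $N_1$ observations and set
\begin{equation}\label{eq:rhohat}
\hat\rho=\sum_{j=1}^m\bar z_j'\Psi(\hat\pi_j).
\end{equation}
\end{enumerate}
The sieve thus has $m(p+J)$ coefficients. The standard error is $\mathrm{se}=(\hat\sigma+\zeta^{1/4})/\sqrt{N_1}$, where $\hat\sigma$ is the sample standard deviation of $\sum_j\bar z_j'\dot\Psi(\tilde\pi_j)e(Y_{ji})$ over the last $N_1$ observations.

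\subsection{Asymptotic Properties}

For $a=(a_1,\ldots,a_m)$ with $a_j\in L_2^0$, write $\|a\|^2=\sum_j\|a_j\|^2$. Fix $\kappa\in(0,1)$ and a nondecreasing function $\delta$ with $\delta(\epsilon)\to0$ as $\epsilon\to0$.

\medskip
\noindent\textbf{Assumption A2} (dependence) (i) For all $a$,
\[
\kappa\|a\|^2\le\Var\sum_ja_j(U_j)\le\kappa^{-1}\|a\|^2 .
\]
(ii) Suppose that each $a_j$ integrates to zero over every member of some partition of $(0,1)$ into intervals of length at most $\epsilon$. Then, for all $\tilde a$,
\[
\Big|\sum_{j\ne k}\Cov\{a_j(U_j),\tilde a_k(U_k)\}\Big|\le\delta(\epsilon)\|a\|\,\|\tilde a\| .
\]

Part (i) is an eigenvalue condition. Part (ii) says that dependence does not move to ever finer scales as $N$ grows; $\delta$ may decay arbitrarily slowly. The copula need not have a density. Every Gaussian copula whose correlation matrix has eigenvalues in $[\kappa,1/\kappa]$ satisfies A2, with a function $\delta$ that depends only on $\kappa$ (Appendix \ref{app:prelim}).

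\begin{theorem}\label{th:small}
Assume A1 and $m/N\to0$. The following hold uniformly in $\mathcal S$, $\bb$ and $\lambda$.

(a) Uniformly over all copulas, the interval $\hat\rho\pm\Phi^{-1}(1-\alpha/2)\,\mathrm{se}$ covers $\lambda'\bb$ with probability at least $1-\alpha-o(1)$.

(b) Uniformly over the copulas satisfying A2,
\[
\sqrt{N/V}\,(\hat\rho-\lambda'\bb)\Rightarrow N(0,1)\qquad\text{and}\qquad N\,\mathrm{se}^2/V\to_p1 .
\]
\end{theorem}

\textbf{Proof.} See the Appendix for this and all later proofs.

\section{Proportionally Many Marginals}\label{sec:prop}

From now on no parameters are shared and the object of interest is $\beta_1$. Under A2(i), the squared correlations between a function of $Y_1$ and functions of $Y_2,\ldots,Y_m$ have a bounded sum. If $m$ is proportional to $N$, a typical correlation is therefore at most of order $N^{-1/2}$, which is the order of its own estimation error. We study this regime through the copula densities
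\begin{equation}\label{eq:star}
c(\mathbf u)=\prod_{j=2}^m\Big\{1+\frac{\theta_j(u_1,u_j)}{\sqrt N}\Big\},\qquad\theta_j\in\Theta .
\end{equation}
Here $\Theta$ is the set of functions on $(0,1)^2$ that are bounded by a constant $A$ and integrate to zero in each argument, with the $L_2$ metric. Model (\ref{eq:star}) is a canonical vine truncated after its first tree, with nonparametric links. It includes Frank, Plackett and Farlie-Gumbel-Morgenstern (FGM) links whose parameters are within $O(N^{-1/2})$ of independence.

\medskip
\noindent\textbf{Assumption A3} (many weak links) The copula is (\ref{eq:star}), $m/N\to\gamma\in(0,\infty)$ and $\beta_1\to\beta_o\in\mathrm{int}(B)$. The empirical distribution $G_N$ of $(\beta_j,\theta_j)_{j\ge2}$ converges weakly to a law $G$ on $B\times\Theta$. Under $G$, $\beta$ lies in a compact subset of $\mathrm{int}(B)$ and $|\theta|\le A_0$ for some $A_0<A$.

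\subsection{Two Information Matrices}

Let $P_\beta$ be the projection onto the span of the components of $s_\beta$, and define the $\R^p$-valued function
\[
L_\beta\theta=(\Id-P_\beta)\int_0^1s_{\beta_o}(u)\,\theta(u,\cdot)\,du .
\]
If $\beta_1$ moves while the conditional law of $Y_j$ given $Y_1$ stays fixed, then the marginal of $Y_j$ moves too. The function $L_{\beta_j}\theta_j$ describes the part of this movement that cannot be absorbed by $\beta_j$. For a vector-valued function $d$ write $[d]=\int_0^1d(v)d(v)'\,dv$.

Draw $(\beta,\theta)$ from $G$ and observe $\beta$ together with $X=\theta+\mathbb W$, where $\mathbb W$ is an independent standard Gaussian white noise on $(0,1)^2$. In other words, one observes $X(\varphi)=\iint\theta\varphi+\mathbb W(\varphi)$ for all $\varphi\in L_2$. Let $\bar\theta=E(\theta\mid\beta,X)$ and define
\begin{equation}\label{eq:infos}
\Isp=I(\beta_o)+\gamma E[L_\beta\theta],\qquad\Ist=I(\beta_o)+\gamma E[L_\beta\bar\theta].
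\end{equation}
Their difference is $\gamma E[L_\beta(\theta-\bar\theta)]$, which is the loss in (\ref{eq:headline}). The first matrix is the limit of the usual semiparametric information.

\begin{lemma}\label{lem:sp}
Under A1 and A3, the bound (\ref{eq:V}) for $\lambda_1'\beta_1$ converges to $\lambda_1'\Isp^{-1}\lambda_1$ for every unit vector $\lambda_1\in\R^p$.
\end{lemma}

\subsection{Empirical Bayes Estimator}

The estimator collapses the residuals of $Y_2,\ldots,Y_m$ into a few moment conditions. The weight of each residual is a nonlinear function of the estimated link, and an ordinary GMM step selects that function.

Fix integers $J$, $Q$ and $K\ge2$, with $J$ as in Lemma \ref{lem:sieve}. After dropping fewer than $2K$ observations, split the sample into $K$ equal folds and each fold into halves. For marginal $j$, let $\hat\pi_j$, $\hat\pi_j^k$, $\hat\pi_j^{k1}$, $\hat\pi_j^{k2}$ and $\hat\pi_j^{-k}$ be the cell frequencies in the whole sample, in fold $k$, in its two halves, and outside fold $k$. The biases caused by estimating $m$ parameters no longer vanish in the aggregate. We remove them by the half-sample jackknife \citep[see][]{dj}:
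\[
\hat r_j^k=2r(\hat\pi_j^k)-\tfrac12\{r(\hat\pi_j^{k1})+r(\hat\pi_j^{k2})\}.
\]
The evidence about link $j$ outside fold $k$ is $x_j^k=(\hat\pi_j^{-k},W_j^k)$, where
\[
W_j^k=\frac{K}{(K-1)\sqrt N}\sum_{i\notin\text{fold }k}\{e(Y_{1i})-\hat\pi_1^{-k}\}\,e(Y_{ji})' .
\]
Let $\eta_1,\eta_2,\ldots$ enumerate the $\R^J$-valued functions obtained by multiplying a coordinate vector by $\cos(q'x)$ or $\sin(q'x)$, with $q$ rational. By uniqueness of Fourier transforms, their span is dense in $L_2$ of every probability law of $x$. Define $\hat g=(r(\hat\pi_1)',\hat g_1,\ldots,\hat g_Q)'$, where
\begin{equation}\label{eq:moments}
\hat g_l=\frac1{K\sqrt N}\sum_{k=1}^K\sum_{j=2}^m\eta_l(x_j^k)'\hat r_j^k .
\end{equation}

For $i$ in fold $k$ put $\psi_i^b=\dot b(\hat\pi_1^{-k})e(Y_{1i})$, and let $\psi_i^g$ stack $\dot r(\hat\pi_1^{-k})e(Y_{1i})$ and the $Q$ numbers
\[
N^{-1/2}\sum_{j\ge2}\eta_l(x_j^k)'\dot r(\hat\pi_j^{-k})e(Y_{ji}).
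\]
Let $\hat\Sigma^k$ be the sample covariance matrix of $(\psi_i^b,\psi_i^g)$ within fold $k$, and let $\hat\Sigma=K^{-1}\sum_k\hat\Sigma^k$. The estimator is
\begin{equation}\label{eq:eb}
\hat\beta_1=b(\hat\pi_1)-\hat\Sigma_{bg}\big(\hat\Sigma_{gg}+K^{-1}\Id\big)^{-1}\hat g .
\end{equation}
Once $J$, $Q$ and $K$ are chosen, it uses no knowledge of $G$.

\subsection{Asymptotic Properties}

\begin{theorem}\label{th:eb}
Assume A1.

(a) If $m=O(N)$, then $\hat\beta_1-\beta_1=O_p(N^{-1/2})$ uniformly over all copulas and all $\bb\in B^m$.

(b) Under A3, $\sqrt N(\hat\beta_1-\beta_1)\Rightarrow N(0,V_{JQK})$, where $V_{JQK}$ depends on the sequence of distributions only through $(\beta_o,\gamma,G)$. For every $\epsilon>0$, taking $J$, then $Q$, then $K$ large enough gives $V_{JQK}\le\Ist^{-1}+\epsilon\,\Id$.
\end{theorem}

The next theorem shows that no estimator does better, even one that is told $G$ and the structure (\ref{eq:star}). Let $\mathcal N_N(\epsilon)$ be the set of distributions with copula (\ref{eq:star}) for which $|\beta_1-\beta_o|\le\epsilon$ and $G_N$ is within $\epsilon$ of $G$ in the bounded Lipschitz metric. By a \emph{loss} we mean a bounded continuous nonnegative function whose sublevel sets are convex and symmetric about zero.

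\begin{theorem}\label{th:bound}
Assume A1, let $m/N\to\gamma$, and let $(\beta_o,\gamma,G)$ be as in A3. For every loss $\ell$,
\[
\lim_{\epsilon\to0}\ \liminf_{N\to\infty}\ \inf_{T}\ \sup_{P\in\mathcal N_N(\epsilon)}E_P\,\ell\big(\sqrt N(T-\beta_1)\big)=E\,\ell\big(N(0,\Ist^{-1})\big),
\]
where the infimum is over all estimators. The same holds with $\limsup$ in place of $\liminf$.
\end{theorem}

\section{The Dimension Threshold}\label{sec:threshold}

We now return to the class of copulas in A2 and show that the range of $m$ in Theorem \ref{th:small} cannot be enlarged.

\begin{theorem}\label{th:threshold}
Assume A1 with no shared parameters. Fix a unit vector $\lambda_1\in\R^p$ and let $V$ be the bound (\ref{eq:V}) for $\lambda_1'\beta_1$.

(a) Fix any $\kappa\in(0,1)$ and any $\delta$ as in A2 with $\inf_{0<\epsilon\le1}\delta(\epsilon)/\sqrt\epsilon>0$. There are estimators $T$ such that $\sqrt{N/V}(T-\lambda_1'\beta_1)\Rightarrow N(0,1)$ uniformly over $\bb\in B^m$ and over the copulas satisfying A2 if and only if $m/N\to0$.

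(b) Let $m/N\to\infty$, $\beta_o\in\mathrm{int}(B)$ and $\epsilon>0$. There are $\kappa$ and $\delta$ such that, for every loss $\ell$,
\[
\liminf_{N\to\infty}\ \inf_T\ \sup_PE_P\,\ell\big(\sqrt N(T-\lambda_1'\beta_1)\big)\ge E\,\ell\big(N(0,\lambda_1'I(\beta_o)^{-1}\lambda_1)\big),
\]
where $P$ ranges over the distributions that satisfy A2, $|\beta_1-\beta_o|\le\epsilon$ and $V\le\epsilon$.
\end{theorem}

The right side in (b) is the limiting risk of the QMLE at $\beta_o$. In that regime the whole gain promised by the semiparametric bound can be lost.

For an example, take exponential marginals whose unknown means all equal one. Let the links be FGM, $\theta_j(u,v)=\pm\tau\phi(u)\phi(v)$ with $\phi(u)=\sqrt3(2u-1)$, and let each sign occur in half of the links. The total strength of dependence is $S=\gamma\tau^2$. The score is $s(u)=-\ln(1-u)-1$, so $(\int s\phi)^2=3/4$ and $\|(\Id-P_1)\phi\|^2=1/4$. The posterior mean of the sign is $\tanh\{\tau X(\phi\otimes\phi)\}$. With $Z$ standard normal, (\ref{eq:infos}) becomes
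\begin{equation}\label{eq:example}
\Isp=1+\frac{3S}{16},\qquad\Ist=1+\frac{3S}{16}\,\chi(S/\gamma),\qquad\chi(x)=E\tanh^2(x+\sqrt xZ).
\end{equation}
Hold $S$ fixed and increase $\gamma$. The semiparametric information stays the same, while the usable share $\chi(S/\gamma)$ of the gain goes from one to zero. If instead all signs are equal, then $G$ is a point mass and $\Ist=\Isp$ for every $\gamma$. The loss therefore comes from heterogeneity among the links.

\section{Concluding Remarks}\label{sec:concl}

Within the class A2, efficient estimation requires a sample that is large relative to $m$, and nothing more. The exponential cost of a tensor product sieve is avoidable. When $m$ is proportional to $N$ there is a further cost that no estimator avoids, and in model (\ref{eq:star}) it is exactly $\gamma$ times a denoising risk.

The exact formula is proved only for model (\ref{eq:star}) with bounded $\theta_j$. It remains a lower bound on the minimax risk in every larger model. We do not determine the additional cost of learning the conditional dependence among $Y_2,\ldots,Y_m$. For proportional $m$ and arbitrary copulas we prove root-$N$ consistency of (\ref{eq:eb}), but not validity of confidence intervals. Both questions are left for future work.

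\appendix
\section{Appendix: Proofs}

We write $\pi_j=\pi(\beta_j)$. The constant $C$ does not depend on $N$, $m$ or the underlying distribution within the class under discussion.

\subsection{Preliminaries}\label{app:prelim}

\textbf{Proof of Lemma \ref{lem:sieve}.} Let $B'$ be a compact neighborhood of $B$ on which A1 holds. Put $I_J(\beta)=[\Pi_\beta s_\beta]=\dot\pi'\mathrm{diag}(\pi)^{-1}\dot\pi$. The partitions are nested and their cut points become dense in the support. Hence the largest cell probability and $\|s_\beta-\Pi_\beta s_\beta\|^2=\mathrm{tr}\,I(\beta)-\mathrm{tr}\,I_J(\beta)$ decrease to zero for each $\beta$. Both are continuous in $\beta$, so Dini's theorem gives (a) on $B'$. In particular, for $J\ge J_0$ the matrices $I_J^{-1}$ are uniformly bounded and $\pi$ is an immersion. Part (c) follows by taking
\[
a^J=\Pi_\beta a+\Big\{\int(a-\Pi_\beta a)s_\beta\Big\}'I_J(\beta)^{-1}\Pi_\beta s_\beta .
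\]

For large $J$, $\pi$ is injective on $B'$. Otherwise there are pairs of distinct points with equal cell probabilities for arbitrarily large $J$. Along a subsequence they converge, and their limits agree at all cut points, so the limits coincide. This contradicts local injectivity of the immersion with $J_0$ cells. Thus $\pi$ embeds $\mathrm{int}(B')$ in $\R^J$. On a tubular neighborhood of the image let $b$ be the retraction followed by $\pi^{-1}$, and let $r(x)=x-\pi(b(x))$. Multiplying both by a smooth cutoff equal to one near $\pi(B)$ gives (b). $\square$

\medskip
We record two consequences of A1. First, $\int(v'e_\beta)s_\beta=\dot\pi'v$, and Lemma \ref{lem:sieve}(b) gives, at $\pi(\beta)$,
\begin{equation}\label{eq:param}
\dot\pi'(\dot b'\mu+\dot r'w)=\mu,\qquad\dot b'(\dot\pi'v)+\dot r'v=v .
\end{equation}
So, as $w$ varies, $(\mu'\dot b+w'\dot r)e_\beta$ runs through exactly the step functions $a=v'e_\beta$ with $\int as_\beta=\mu$.

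Second, $\beta\mapsto s_\beta$ is continuous in $L_2(0,1)$. Indeed, $\int_0^us_\beta$ equals $\partial F(y;\beta)/\partial\beta$ at $y=F^{-1}(u;\beta)$, which is continuous in $\beta$. Together with continuity of $I(\beta)$, this gives weak continuity and continuity of the norms. It follows that $\{|s_\beta|^2:\beta\in B\}$ is uniformly integrable and that $(\beta,\theta)\mapsto L_\beta\theta$ is bounded and continuous in $L_2$.

\medskip
\noindent\textbf{Gaussian copulas satisfy A2.} Let $H_k$ be the $k$-th orthonormal Hermite polynomial composed with $\Phi^{-1}$. Let $\alpha_k,\tilde\alpha_k\in\R^m$ collect the coefficients of $a$ and $\tilde a$ on $H_k$. If $R$ is the correlation matrix, Mehler's formula gives
\[
\Cov\Big\{\sum_ja_j(U_j),\sum_j\tilde a_j(U_j)\Big\}=\sum_{k\ge1}\alpha_k'R^{\circ k}\tilde\alpha_k,
\]
where $R^{\circ k}$ is the entrywise power. By the Schur product theorem its eigenvalues lie in $[\kappa,1/\kappa]$. This proves (i), a known fact \citep{gz}.

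Off the diagonal $|R_{jl}|\le1-\kappa$, and $\sum_lR_{jl}^2\le\kappa^{-2}$. Bounding row sums for $k\ge2$, we see that $R^{\circ k}-\Id$ has norm at most $\kappa^{-2}(1-\kappa)^{(k-2)_+}$ for all $k\geq 1$. Let $d_k(\epsilon)\le1$ be the largest $L_2$ distance between $H_k$ and its averages over an interval partition of mesh at most $\epsilon$. Then $d_k(\epsilon)\to0$ as $\epsilon\to0$, and $|\alpha_k|\le d_k(\epsilon)\|a\|$ for $a$ as in (ii). So (ii) holds with $\delta(\epsilon)=\kappa^{-2}\sum_k(1-\kappa)^{(k-2)_+}d_k(\epsilon)$. $\square$

\subsection{Proof of Theorem \ref{th:small}}

It suffices to argue along an arbitrary sequence of models. We have $J\to\infty$, $N_1/N\to1$ and $m/n\le\zeta$, and any power of $M$ times any positive power of $\zeta$ tends to zero.

For $v=(v_j)_{j\le m}$ let $\sigma(v)$ be the standard deviation of $\sum_jv_j'e(Y_j)$. This is a seminorm, and $\sigma(v)\le\sum_j|v_j|$. Put $v_j(z)=\dot\Psi(\pi_j)'z_j$ and $\tilde v_j(z)=\dot\Psi(\tilde\pi_j)'z_j$. Since $E|\tilde\pi_j-\pi_j|^2\le1/n$, the Cauchy-Schwarz inequality gives
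\begin{equation}\label{eq:tilde}
\sup_{z\in\mathcal Z}|\sigma(\tilde v(z))-\sigma(v(z))|\le M^2\Big(\sum_j|\tilde\pi_j-\pi_j|^2\Big)^{1/2}=O_p(M^2\sqrt\zeta).
\end{equation}

\emph{Step 1: expansion and coverage.} Since $\bb\in\mathcal S$, we have $\sum_j\bar z_j'\Psi(\pi_j)=\lambda'\bb$. By Taylor's theorem,
\[
\sqrt{N_1}(\hat\rho-\lambda'\bb)=Z_N+R_N,\qquad Z_N=\sqrt{N_1}\sum_jv_j(\bar z)'(\hat\pi_j-\pi_j),
\]
where $|R_N|\le\sqrt{N_1}M\sum_j|\bar z_j|\,|\hat\pi_j-\pi_j|^2$. The $\hat\pi_j$ are independent of $\bar z$, and $\sum_j|\bar z_j|\le M\sqrt m$. Hence $E|R_N|\le CM^2\zeta$.

Condition on the first $3n$ observations and put $\sigma=\sigma(v(\bar z))$. Then $Z_N$ is a normalized sum of centered i.i.d.~terms with variance $\sigma^2$, each bounded by $2M^2\sqrt m$. By the Berry-Esseen theorem, the Kolmogorov distance between $Z_N/\sigma$ and $N(0,1)$ is at most $CM^2\zeta/\sigma$.

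For i.i.d.~variables bounded by $D$, the sample standard deviation has root mean squared error at most $CD/\sqrt{N_1}$. This follows from $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$ applied to the mean square about the true mean. With (\ref{eq:tilde}) we obtain $\hat\sigma-\sigma=O_p(M^2\sqrt\zeta)$.

Outside an event of vanishing probability, non-coverage therefore implies
\[
|Z_N|>\Phi^{-1}(1-\alpha/2)\,(\sigma+\zeta^{1/4}/2).
\]
If $\sigma\ge\zeta^{1/3}$, this has conditional probability at most $\alpha+o(1)$ by the Berry-Esseen bound. Otherwise it has conditional probability $o(1)$ by Chebyshev's inequality. This proves (a).

\emph{Step 2: the sieve contains an almost efficient weight.} Assume A2. On the Hilbert space $(L_2^0)^m$ define $\Gamma$ by $\langle a,\Gamma a\rangle=\Var\sum_ja_j(U_j)$, so that $\kappa\le\Gamma\le1/\kappa$. The infimum in (\ref{eq:V}) is attained at some $a^*$. Comparison with $a_j=\lambda_j'I(\beta_j)^{-1}s_{\beta_j}$ gives $V\le C$ and $\|a^*\|\le C$. Every element of $\lambda+\mathcal S^\perp$ has length at least one, so also $V\ge1/C$.

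We may add to $a_j^*$ any function in $L_2^0$ orthogonal to $s_{\beta_j}$. The first-order condition is thus $(\Gamma a^*)_j=t_j's_{\beta_j}$, where $\sum_j|t_j|^2\le C$. Put $u_j=a_j^*-\Pi_{\beta_j}a_j^*$, which integrates to zero on every cell. Then
\[
\|u\|^2=\langle u,a^*\rangle=\sum_jt_j'\int u_j(s_{\beta_j}-\Pi_{\beta_j}s_{\beta_j})-\langle u,(\Gamma-\Id)a^*\rangle\le o(1)\|u\|,
\]
by Lemma \ref{lem:sieve}(a) and A2(ii). So $\|u\|\to0$.

Write $(a_j^*)^J=v_j'e_{\beta_j}$, where $v_j$ is its vector of cell values. By Lemma \ref{lem:sieve}(c) and A2(i), $\sigma^2(v)=V+o(1)$. Let $z_j$ have components $\mu_j=\int a_j^*s_{\beta_j}$ and $w_j=v_j$. Then $v(z)=v$ by (\ref{eq:param}). Cell probabilities are at least $1/M$, so $|z|^2\le CM$ and $z\in\mathcal Z$ for large $N$. Conversely, by (\ref{eq:param}) every $z\in\mathcal Z$ gives a feasible function in (\ref{eq:V}). Hence
\begin{equation}\label{eq:approx}
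V\le\min_{z\in\mathcal Z}\sigma^2(v(z))\le V+o(1).
\end{equation}

\emph{Step 3: the recursion finds it.} We use the standard analysis of gradient descent for square loss \citep{clw}. Let $\varsigma=(mn)^{-1/2}$, and note that $|x_t|^2\le M^2m$. Projection onto $\mathcal Z$ is a contraction, and $-2x(x-y)\le y^2-x^2$. So, for every $z\in\mathcal Z$,
\[
|z^{t+1}-z|^2\le|z^t-z|^2-\varsigma(1-\varsigma M^2m)(x_t'z^t)^2+\varsigma(x_t'z)^2 .
\]
Given the $\tilde\pi_j$, the vector $x_t$ is independent of $z^t$, and $E(x_t'z)^2=\sigma^2(\tilde v(z))$. Summing over $t$ and using convexity,
\[
(1-M^2\sqrt\zeta)\,E\{\sigma^2(\tilde v(\bar z))\mid\tilde\pi\}\le\min_{z\in\mathcal Z}\sigma^2(\tilde v(z))+4M^2\sqrt\zeta .
\]
The minimum is $V+o_p(1)$ by (\ref{eq:tilde}) and (\ref{eq:approx}), and $\sigma^2(\tilde v(\bar z))$ is never below it. Markov's inequality and (\ref{eq:tilde}) give $\sigma^2=V+o_p(1)$. Since $1/C\le V\le C$, part (b) follows from Step 1. $\square$

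\subsection{Proof of Lemma \ref{lem:sp}}

Write $T_\theta a(u)=\int\theta(u,v)a(v)\,dv$ and $\bar a=a_1+N^{-1/2}\sum_{j\ge2}T_{\theta_j}a_j$. Conditioning on $U_1$ gives
\begin{equation}\label{eq:vardecomp}
\Var\sum_ja_j(U_j)=\|\bar a\|^2+\sum_{j\ge2}\big(\|a_j\|^2-N^{-1}\|T_{\theta_j}a_j\|^2\big).
\end{equation}
This is $\{1+O(1/N)\}(\|\bar a\|^2+\sum_{j\ge2}\|a_j\|^2)$. Let $d_j$ be $L_{\beta_j}\theta_j$ computed with $s_{\beta_1}$ in place of $s_{\beta_o}$. The constraints in (\ref{eq:V}) are $a_j\perp s_{\beta_j}$ for $j\ge2$, and
\[
\int\bar as_{\beta_1}-N^{-1/2}\sum_{j\ge2}\int a_jd_j=\lambda_1 .
\]
The minimum of $\|\bar a\|^2+\sum_{j\ge2}\|a_j\|^2$ under them is $\lambda_1'\{I(\beta_1)+N^{-1}\sum_{j\ge2}[d_j]\}^{-1}\lambda_1$. The matrix in braces converges to $\Isp$ by A3 and the continuity shown in Appendix \ref{app:prelim}. $\square$

\subsection{Proof of Theorem \ref{th:eb}}

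Constants may now depend on $J$, $Q$ and $K$. Put $\Delta_j^{ks}=\hat\pi_j^{ks}-\pi_j$, $s=1,2$, and let $\ddot r$ be the second derivative of $r$. The pure quadratic terms cancel in the jackknife, so
\begin{equation}\label{eq:jack}
\hat r_j^k=\dot r(\pi_j)(\hat\pi_j^k-\pi_j)+\tfrac12\ddot r(\pi_j)(\Delta_j^{k1},\Delta_j^{k2})+O(|\Delta_j^{k1}|^3+|\Delta_j^{k2}|^3).
\end{equation}

\emph{Part (a).} Condition on the data outside fold $k$. The vectors $\psi_i^g$ in fold $k$ are then i.i.d.~with $|\psi_i^g|^2\le CN$. Let $\Sigma^k$ be their covariance matrix and let $D^k$ be their average minus its expectation. By (\ref{eq:jack}) and $m=O(N)$,
\[
\hat g=K^{-1}\sum_kD^k+O_p(N^{-1/2}).
\]

For $t\ge1$, center the $\psi_i^g$ and multiply them by $(\Sigma^k+t\,\Id)^{-1/2}$. The resulting vectors have squared length at most $CN/t$ and expected squared length at most $J+Q$. Their sample covariance matrix therefore differs from their covariance matrix by at most $C(t^{-1/2}+N^{-1})$ in mean. Thus $\hat\Sigma_{gg}^k+t\,\Id\ge(\Sigma^k+t\,\Id)/2$ except with probability at most $C(t^{-1/2}+N^{-1})$. Also,
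\[
E\,D^{k\prime}(\Sigma^k+t\,\Id)^{-1}D^k\le C/N,\qquad\hat\Sigma_{gg}+K^{-1}\Id\ge(Kt)^{-1}(\hat\Sigma_{gg}^k+t\,\Id).
\]
Since $t$ is arbitrary, $\hat g'(\hat\Sigma_{gg}+K^{-1}\Id)^{-1}\hat g=O_p(1/N)$. By the Cauchy-Schwarz inequality, the squared length of the correction in (\ref{eq:eb}) is at most this quantity times $\mathrm{tr}\,\hat\Sigma_{bb}\le C$. As $b(\hat\pi_1)-\beta_1=O_p(N^{-1/2})$, part (a) follows.

\emph{Part (b), Step 1: one marginal.} Let $\bU=(U_{1i})_{i\le N}$. Given $\bU$, all $Y_{ji}$ with $j\ge2$ are independent, and
\begin{equation}\label{eq:condmean}
E\{e(Y_{ji})-\pi_j\mid\bU\}=N^{-1/2}\,T_{\theta_j}e_{\beta_j}(U_{1i}).
\end{equation}
Their conditional covariance matrices are $[e_{\beta_j}]+O(N^{-1/2})$.

Consider a sequence of indices $j$ along which $(\beta_j,\theta_j)\to(\beta,\theta)$. Both $W_j^k$ and $Z_j^k=\sqrt{N/K}(\hat\pi_j^k-\pi_j)$ are linear in the vectors $e(Y_{ji})-\pi_j$, with $\bU$-measurable coefficients of size $O(N^{-1/2})$. By the law of large numbers for $\bU$, their conditional means and covariances converge in probability. The conditional covariance between $W_j^k$ and any $Z_j^{k'}$ tends to zero, because the average of $e(Y_{1i})-\hat\pi_1^{-k}$ over each fold does.

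By the Lindeberg theorem, the conditional law of $(x_j^k,Z_j^k)_{k\le K}$ thus converges weakly in probability to the law of a vector $(x^k,Z^k)_{k\le K}$. In this limit the $Z^k$ are independent $N(0,[e_\beta])$ vectors, independent of $(x^1,\ldots,x^K)$. Each $x^k$ is distributed as
\begin{equation}\label{eq:x}
x=\Big(\pi(\beta),\ \iint\theta(u,v)e_{\beta_o}(u)e_\beta(v)'\,du\,dv+\sqrt{\tfrac K{K-1}}\,\mathbb W(e_{\beta_o}e_\beta')\Big).
\end{equation}
All conditional moments of $Z_j^k$ are bounded uniformly, so moments converge too.

This convergence holds along every convergent sequence of parameters, and hence uniformly on compact subsets of $B\times\Theta$. The $G_N$ are tight. Consequently, averages over $j$ of the conditional moments used below converge in probability to the $G$-averages of their limits.

\emph{Step 2: the aggregated moments.} Define the function $\alpha_l=\eta_l(x)'\dot r(\pi(\beta))e_\beta\in L_2^0$ and put $\alpha=(\alpha_1,\ldots,\alpha_Q)'$. With $(\beta,\theta)\sim G$ and $x$ as in (\ref{eq:x}), let
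\[
t(u)=\gamma E\,T_\theta\alpha(u),\qquad\Omega=\gamma E[\alpha].
\]
Let $\alpha_j^k$ denote $\alpha$ evaluated at $(\beta_j,x_j^k)$. Substitute (\ref{eq:jack}) into $\sqrt N(\hat g_1,\ldots,\hat g_Q)'$.

The cubic terms contribute $O_p(mN^{-3/2})$. Each quadratic term has second moment $O(N^{-2})$, and these terms are independent over $j$ given $\bU$. The conditional mean of each term factorizes over the two halves of fold $k$ and the rest of the sample. By (\ref{eq:condmean}), $E(\Delta_j^{ks}\mid\bU)$ has $L_2$ norm $O(1/N)$, since $T_{\theta_j}e_{\beta_j}$ has zero mean. So the quadratic terms contribute $o_p(1)$ in total.

The linear terms contribute $N^{-1/2}\sum_{j\ge2}\xi_j$, where
\[
\xi_j=N^{-1/2}\sum_k\sum_{i\in\text{fold }k}\alpha_j^k(U_{ji}).
\]
Given $\bU$, the $\xi_j$ are independent and have bounded fourth moments. The $l$-th component of $\xi_j$ is $K^{-1/2}\sum_k\eta_l(x_j^k)'\dot r(\pi_j)Z_j^k$, so Step 1 gives $N^{-1}\sum_j\Var(\xi_j\mid\bU)\to_p\Omega$. By the Lyapunov theorem, $N^{-1/2}\sum_j\{\xi_j-E(\xi_j\mid\bU)\}$ is asymptotically $N(0,\Omega)$ and asymptotically independent of $\bU$.

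The conditional means satisfy
\[
N^{-1/2}\sum_jE(\xi_j\mid\bU)=N^{-1/2}\sum_k\sum_{i\in\text{fold }k}t_N^k(U_{1i}),\qquad t_N^k=\frac1N\sum_{j\ge2}T_{\theta_j}E(\alpha_j^k\mid\bU).
\]
The function $t_N^k$ has zero mean and does not depend on fold $k$. By Step 1, $\|t_N^k-t\|\to_p0$. The right side is therefore $N^{-1/2}\sum_it(U_{1i})+o_p(1)$. We conclude that $\sqrt N(b(\hat\pi_1)-\beta_1,\hat g)\Rightarrow N(0,\Sigma)$, where $\Sigma$ is the covariance matrix of
\begin{equation}\label{eq:limitvec}
\big(\dot b\,e_{\beta_o}(U),\ \dot r\,e_{\beta_o}(U),\ t(U)+\Xi\big).
\end{equation}
Here the Jacobians are evaluated at $\pi(\beta_o)$, $U$ is uniform, and $\Xi\sim N(0,\Omega)$ is independent of $U$.

\emph{Step 3: the weighting matrix.} Condition on the data outside fold $k$. Let $\hat\alpha_j^k$ be $\alpha_j^k$ with $\dot r(\hat\pi_j^{-k})$ in place of $\dot r(\pi_j)$. After centering, the last $Q$ entries of $\psi_i^g$ are $N^{-1/2}\sum_j\hat\alpha_j^k(U_{ji})$. Given also $U_{1i}=u$, this is a sum of independent terms with bounded fourth moment. Its mean is $N^{-1}\sum_jT_{\theta_j}\hat\alpha_j^k(u)$ and its covariance is $N^{-1}\sum_j[\hat\alpha_j^k]+O(N^{-1/2})$.

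These two averages have bounded summands that are independent over $j$ given $\bU$. By Step 1 they converge in probability to $t$, in $L_2$, and to $\Omega$. Hence $\hat\Sigma^k\to_p\Sigma$, and asymptotic normality follows from Slutsky's theorem.

\emph{Step 4: the limiting variance.} Fix $\lambda_1\in\R^p$. The limiting ridge coefficient in $\lambda_1'\hat\beta_1$ minimizes over $c$ the asymptotic variance of $\lambda_1'b(\hat\pi_1)+c'\hat g$ plus $|c|^2/K$. By (\ref{eq:param}) and (\ref{eq:limitvec}), that variance equals
\begin{equation}\label{eq:functional}
\|a_1+\gamma E\,T_\theta\varphi\|^2+\gamma E\|\varphi\|^2 .
\end{equation}
As $c$ varies, $a_1$ runs through the functions $v'e_{\beta_o}$ with $\int a_1s_{\beta_o}=\lambda_1$, and $\varphi$ runs through the span of $\alpha_1,\ldots,\alpha_Q$. Put
\[
\mu=\Ist^{-1}\lambda_1,\qquad\varphi^*=-\mu'L_\beta\bar\theta,\qquad a_1^*=\mu's_{\beta_o}-\gamma E\,T_\theta\varphi^* .
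\]
The function $\varphi^*$ is orthogonal to $s_\beta$ and is determined by $(\beta,X)$. Therefore
\[
\int a_1^*s_{\beta_o}=I(\beta_o)\mu+\gamma E[L_\beta\bar\theta]\mu=\lambda_1 .
\]
At $(a_1^*,\varphi^*)$, expression (\ref{eq:functional}) equals $\mu'\Ist\mu=\lambda_1'\Ist^{-1}\lambda_1$. It is continuous in $(a_1,\varphi)$ for mean square convergence, so it remains to approximate this pair.

Let $x^\circ$ be (\ref{eq:x}) with the factor $\sqrt{K/(K-1)}$ replaced by one. Its first component determines $\beta$. As $J\to\infty$, the $\sigma$-fields generated by $x^\circ$ increase to the one generated by $\beta$ and the restriction of $X$ to $L_2^0\otimes L_2^0$. The rest of $X$ is independent noise, so $\bar\theta$ is measurable with respect to this limit.

By martingale convergence and Lemma \ref{lem:sieve}(c), $\{E(\varphi^*\mid x^\circ)\}^J\to\varphi^*$ in mean square, and $(a_1^*)^J\to a_1^*$. The first approximant is orthogonal to $s_\beta$. By (\ref{eq:param}) it equals $\eta(x^\circ)'\dot r(\pi(\beta))e_\beta$ for a bounded measurable $\eta$. For fixed $J$, approximate $\eta$ in mean square by a combination of $\eta_1,\ldots,\eta_Q$. This fixes $c$.

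Finally let $K\to\infty$. Then $x\to x^\circ$, the $\eta_l$ are bounded and continuous, and $|c|^2/K\to0$. Making these approximations for a basis of vectors $\lambda_1$ and extending linearly gives the matrix inequality. $\square$

\subsection{Proof of Theorem \ref{th:bound}}

Any sequence of distributions taken from $\mathcal N_N(\epsilon_N)$ with $\epsilon_N\to0$ satisfies A3. The upper bound thus follows from Theorem \ref{th:eb}(b) and Anderson's lemma.

For the lower bound we use the H\'ajek-Le Cam theorem in the following form \citep[Theorem 3.11.5]{vw}. Suppose that laws $\mathbb M_{N,h}$, $h\in\R^p$, satisfy, under $\mathbb M_{N,0}$,
\begin{equation}\label{eq:lan}
\ln\frac{d\mathbb M_{N,h}}{d\mathbb M_{N,0}}=h'\Lambda_N-\tfrac12h'\Ist h+o_p(1),\qquad\Lambda_N\Rightarrow N(0,\Ist).
\end{equation}
Then, for all estimators $T$ and all losses $\ell$,
\begin{equation}\label{eq:hlc}
\sup_{H\text{ finite}}\liminf_{N\to\infty}\max_{h\in H}E_{\mathbb M_{N,h}}\ell\big(\sqrt N(T-\beta_o)-h\big)\ge E\,\ell\big(N(0,\Ist^{-1})\big).
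\end{equation}
We construct the $\mathbb M_{N,h}$ as mixtures of samples from our model. As usual under loss of information, their score is a conditional expectation of the complete-data score \citep[cf.][]{ly}.

\emph{Step 1: construction.} Let $\beta_1^h=\beta_o+h/\sqrt N$. For $(\beta,\theta)$ drawn from $G$, put
\[
g(v)=\int s_{\beta_o}(u)\theta(u,v)\,du,\qquad\beta^h=\beta+N^{-1}I(\beta)^{-1}\int s_\beta\,g'h ,
\]
and $\vartheta(y_1,y)=\theta(F(y_1;\beta_o),F(y;\beta))$. Let $\vartheta^h$ be $\vartheta$ centered in $y_1$ under $f(\cdot;\beta_1^h)$ and in $y$ under $f(\cdot;\beta^h)$. Define the conditional density
\[
f_h(y\mid y_1)=f(y;\beta^h)\{1+\vartheta^h(y_1,y)/\sqrt N\}.
\]

Under $\mathbb M_{N,h}$, first draw $(\beta_j,\theta_j)$, $j\ge2$, independently from $G$. Then draw $N$ independent vectors in which $Y_1\sim f(\cdot;\beta_1^h)$ and the other $Y_j$ are conditionally independent with the corresponding densities $f_h$. We observe these vectors and the base values $\beta_j$, but not the $\theta_j$. Given the draws, the marginals are exactly $f(\cdot;\beta_j^h)$, and the copula has the form (\ref{eq:star}) with links
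\[
\theta_j^h(u,v)=\vartheta_j^h\big(F^{-1}(u;\beta_1^h),F^{-1}(v;\beta_j^h)\big).
\]

The family $f$ is differentiable in $L_1$, $\theta$ is bounded, and $\beta^h-\beta=O(1/N)$. Hence, uniformly in all arguments and in $(\beta,\theta)$,
\begin{equation}\label{eq:center}
\vartheta^h(y_1,y)=\vartheta(y_1,y)-N^{-1/2}\{h'g(F(y;\beta))+o(1)\}.
\end{equation}
So $\theta_j^h\in\Theta$ and $\beta_j^h\in B$ for large $N$.

Moreover, $\|\theta^h-\theta\|\to0$ for each $(\beta,\theta)$. To see this, approximate $\theta$ by a bounded continuous function. The changes of variable in $u$ and $v$ tend to the identity, and the images of the uniform law under them tend to that law in total variation. By dominated convergence and the law of large numbers, the sampled distribution belongs to $\mathcal N_N(\epsilon)$ with probability tending to one, for each $h$ and $\epsilon$. Since $\ell$ is bounded, the lower bound follows from (\ref{eq:hlc}) once we prove (\ref{eq:lan}).

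\emph{Step 2: a simpler likelihood.} Put $d=L_\beta\theta=g-P_\beta g$, viewed when necessary as a function of $y$. The shift from $\beta$ to $\beta^h$ has score $h'P_\beta g/N$. Thus A1 and (\ref{eq:center}) give
\[
\sqrt{f_h}=\sqrt{f_0}\,\{1-h'd/(2N)\}+o(1/N)\quad\text{in }L_2(dy),
\]
uniformly in $y_1$, $\beta$ and $\theta$. Since $|d|\le C(1+|s_\beta|)$, the functions $|d|^2$ are uniformly integrable.

Let $d^*$ be $d\,1\{|d|\le N^{1/4}\}$ centered under $f_0(\cdot\mid y_1)$, and put $f_h^*=f_0(1-h'd^*/N)$. This is a conditional density for large $N$. Its squared Hellinger distance from $f_h$ is $o(N^{-2})$ uniformly. There are $N(m-1)=O(N^2)$ conditionally independent entries, so replacing $f_h$ by $f_h^*$ changes $\mathbb M_{N,h}$ by $o(1)$ in total variation. It suffices to prove (\ref{eq:lan}) after this replacement.

Work under $\mathbb M_{N,0}$ and condition on $\bU$. The triples formed by $\beta_j$, $\theta_j$ and the column $(Y_{ji})_{i\le N}$ are then i.i.d.~over $j\ge2$. With $\theta_j$ known, the likelihood ratio of column $j$ would be
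\[
\prod_{i=1}^N(1-h'd_{ji}^*/N)=1+h'S_j/\sqrt N+R_j,\qquad S_j=-N^{-1/2}\sum_id_{ji}^* .
\]
Given $(\beta_j,\theta_j)$, the $d_{ji}^*$ are independent and centered. Expanding the product gives $ER_j=0$ and $ER_j^2=O(N^{-2})$. Splitting each summand into a bounded part and a part of small variance shows that $|S_j|^2$ is uniformly integrable.

Let a bar denote conditional expectation given $\bU$, $\beta_j$ and column $j$. The likelihood ratio of the observed column is
\begin{equation}\label{eq:collr}
1+h'\bar S_j/\sqrt N+\bar R_j ,
\end{equation}
and $\bar S_j$ and $\bar R_j$ inherit the moment properties of $S_j$ and $R_j$.

\emph{Step 3: the information in one column.} Realize $\bU$ as the initial segment of one i.i.d.~uniform sequence. We claim that, for almost every such sequence,
\begin{equation}\label{eq:colinfo}
E(\bar S_j\bar S_j'\mid\bU)\to E[L_\beta\bar\theta].
\end{equation}

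Write $V_i=F(Y_{ji};\beta_j)$ and $Z_N(d)=N^{-1/2}\sum_id(V_i)$. Given $(\beta_j,\theta_j)$, the sum $S_j+Z_N(d)$ has variance $o(1)$ uniformly. Its mean is $N^{-1}\sum_iT_\theta d(U_{1i})$, which is bounded and tends to zero almost surely. By Fubini's theorem and dominated convergence, we may replace $S_j$ by $-Z_N(L_\beta\theta)$ in (\ref{eq:colinfo}).

Let $G_\beta$ be the conditional law of $\theta$ given $\beta$. Let $\mathbb P^\circ$ make the $V_i$ i.i.d.~uniform, and put $\mathcal L_N(\theta)=\prod_i\{1+\theta(U_{1i},V_i)/\sqrt N\}$. By Bayes' rule, the posterior mean of $Z_N(L_\beta\theta)$ is $A_N/D_N$, where
\[
A_N=\int Z_N(L_\beta\theta)\mathcal L_N(\theta)\,G_\beta(d\theta),\qquad D_N=\int\mathcal L_N(\theta)\,G_\beta(d\theta).
\]
Here $D_N$ is also the density of the observed column with respect to $\mathbb P^\circ$.

By the strong law and Fubini's theorem, the following hold for almost every sequence $\bU$, almost every $\beta$ and $G_\beta\otimes G_\beta$-almost every $(\theta,\tilde\theta)$:
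\[
\frac1N\sum_i\int\theta(U_{1i},v)\tilde\theta(U_{1i},v)\,dv\to\iint\theta\tilde\theta,\qquad\frac1N\sum_iT_\theta L_\beta\tilde\theta(U_{1i})\to0 .
\]
They also hold with $\tilde\theta=\theta$. Expand $\ln\mathcal L_N$ and apply the Lindeberg theorem under $\mathbb P^\circ$. Jointly at almost every finite set of values of $\theta$, we get
\[
\big(\mathcal L_N(\theta),Z_N(L_\beta\theta)\big)\Rightarrow\big(\mathcal L(\theta),Z(L_\beta\theta)\big),\qquad\mathcal L(\theta)=e^{\mathbb W(\theta)-\|\theta\|^2/2},
\]
where $Z$ is a white noise on $(0,1)$ independent of $\mathbb W$.

Both integrands in $A_N$ and $D_N$ are uniformly bounded in $L_2(\mathbb P^\circ)$. Indeed, $E\mathcal L_N^2\le e^{A^2}$. Under the product law with density proportional to $\mathcal L_N^2$, each $L_\beta\theta(V_i)$ has mean $O(N^{-1/2})$ and bounded variance, which bounds $E|Z_N\mathcal L_N|^2$.

Replacing $G_\beta$ by the empirical law of $k$ independent draws therefore changes $A_N$ and $D_N$ by $O(k^{-1/2})$ in $L_2$, uniformly in $N$. The same is true of the limiting integrals $A_\infty$ and $D_\infty$, formed with $\mathcal L$ and $Z$. Letting $N\to\infty$ and then $k\to\infty$ gives $(A_N,D_N)\Rightarrow(A_\infty,D_\infty)$ under $\mathbb P^\circ$.

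Now $D_\infty>0$ and $D_N$ is uniformly integrable. So, under the actual law of the column, $A_N/D_N$ converges in distribution to $A_\infty/D_\infty$ under the law tilted by $D_\infty$. Under this tilt $\mathbb W$ is distributed as $X$ given $\beta$, $Z$ remains an independent white noise, and $A_\infty/D_\infty=Z(L_\beta\bar\theta)$. Its second moment matrix, averaged over $\beta$, is $E[L_\beta\bar\theta]$. Uniform integrability gives (\ref{eq:colinfo}).

\emph{Step 4: all columns.} Given $\bU$, we have $\sum_j\bar R_j=o_p(1)$ and $\sum_j\bar R_j^2=o_p(1)$. By (\ref{eq:colinfo}) and uniform integrability, $\max_j|\bar S_j|=o_p(\sqrt N)$ and
\[
N^{-1}\sum_j\bar S_j\bar S_j'\to_p\gamma E[L_\beta\bar\theta],\qquad N^{-1/2}\sum_j\bar S_j\Rightarrow N\big(0,\gamma E[L_\beta\bar\theta]\big).
\]
The sum of the logarithms of (\ref{eq:collr}) is thus $h'N^{-1/2}\sum_j\bar S_j-\frac\gamma2h'E[L_\beta\bar\theta]h+o_p(1)$. By A1, the first column adds $h'N^{-1/2}\sum_is_{\beta_o}(U_{1i})-\frac12h'I(\beta_o)h+o_p(1)$. The two linear terms are asymptotically independent, since the conditional limit law of the first does not depend on $\bU$. This proves (\ref{eq:lan}). $\square$

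\subsection{Proof of Theorem \ref{th:threshold}}

Sufficiency in (a) is Theorem \ref{th:small}(b). For the rest, fix $\beta_o\in\mathrm{int}(B)$, $S>0$ and $\gamma>0$, and consider those $N$ for which $m>\gamma N$.

Choose centered step functions $\phi$ and $\psi$ of unit norm with $\int\phi s_{\beta_o}=c_0\lambda_1$ for some $c_0>0$, and $\int\psi s_{\beta_o}=0$. They exist by Lemma \ref{lem:sieve}(c). Let $G$ put mass $1/2$ on each of the points $(\beta_o,\pm\sqrt{S/\gamma}\,\phi\otimes\psi)$. Use the mixtures $\mathbb M_{N,h}$ of the preceding proof with $\lfloor\gamma N\rfloor$ links. Let all remaining coordinates be independent, with parameter $\beta_o$. They do not affect likelihood ratios, so (\ref{eq:hlc}) still holds.

Put $v_o=\lambda_1'I(\beta_o)^{-1}\lambda_1$. The calculation leading to (\ref{eq:example}) gives
\begin{equation}\label{eq:two}
\lambda_1'\Isp^{-1}\lambda_1=\frac{v_o}{1+Sc_0^2v_o},\qquad\lambda_1'\Ist^{-1}\lambda_1=\frac{v_o}{1+Sc_0^2v_o\,\chi(S/\gamma)} .
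\end{equation}
Here $\chi(x)<1$, and $\chi(x)\le x+x^2$ because $|\tanh y|\le|y|$. The independent coordinates do not change $V$. By Lemma \ref{lem:sp}, $V$ tends to the first quantity in (\ref{eq:two}), in probability over the mixing draws.

We next verify A2 for the distributions being mixed. Their copula densities are $\prod_j\{1+\nu_j\phi_N(u_1)\psi(u_j)\}$, where $|\nu|^2\to S$ and $\max_j|\nu_j|\to0$. The functions $\phi_N$ are centered, have unit norm, are uniformly bounded, and have as many steps as $\phi$.

The sum $\sum_{j\ne k}\Cov\{a_j(U_j),\tilde a_k(U_k)\}$ is a bilinear form in the coefficients $\int a_1\phi_N$, $\int a_j\psi$ and their counterparts for $\tilde a$. Its matrix has first row and column $(0,\nu')$ and remaining block $\nu\nu'-\mathrm{diag}(\nu_j^2)$, so its norm is at most $|\nu|+|\nu|^2$. On a partition of mesh $\epsilon$, the step functions $\phi_N$ and $\psi$ are within $C\sqrt\epsilon$ of their interval averages. Therefore A2(ii) holds with
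\[
\delta(\epsilon)=C(|\nu|+|\nu|^2)\sqrt\epsilon ,
\]
and A2(i) holds whenever $|\nu|+|\nu|^2\le1-\kappa$. For arbitrary $S$, (\ref{eq:vardecomp}) and $\max_j\nu_j^2\le1/2$ show that A2(i) holds with $\kappa=1/(4+4|\nu|^2)$. None of these bounds depends on $\gamma$.

For necessity in (a), suppose that $m>\gamma N$ along a subsequence for some $\gamma>0$. Take $S$ so small that the mixed distributions satisfy A2, with the given $\kappa$ and $\delta$, for each $h$ and all large $N$. A uniformly efficient estimator would then have the limit law $N(0,\lambda_1'\Isp^{-1}\lambda_1)$ under every $\mathbb M_{N,h}$. The first variance in (\ref{eq:two}) is strictly smaller than the second. This contradicts (\ref{eq:hlc}) for the loss $\min\{(\lambda_1'x)^2,1\}$.

For (b), take $S$ so large that the first quantity in (\ref{eq:two}) is less than $\epsilon$. Choose $\kappa$ and $\delta$ as above, with $2S$ in place of $|\nu|^2$. Since $m/N\to\infty$, the construction is available for every $\gamma$. By (\ref{eq:hlc}), the limiting minimax risk is at least $E\,\ell(N(0,\lambda_1'\Ist^{-1}\lambda_1))$. As $\gamma\to\infty$ we have $\chi(S/\gamma)\to0$, so this variance tends to $v_o$. $\square$

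\end{document}
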